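# Optimal rates for the simultaneous estimation of all quantiles in a simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract** Simultaneous estimation of all quantiles of $m(X)$ from $n$ evaluations of a costly function $m:\mathbb R^d\to\mathbb R$, $d\ge2$, is considered. The input $X$ has a known density on the unit cube which is bounded away from zero and infinity, $m$ is $(p,C)$-smooth, and $m(X)$ has a density bounded by $M$. The error is measured on the probability scale, uniformly in the level. For sufficiently large $C\cdot M$, the minimax rate over all sequential randomized estimates is determined for every $p>0$, including logarithmic factors. It is attained by a multilevel importance sampling estimate, and its exponent jumps at $p=d$. For $p>d$ the rate is $\sqrt{\log n}\cdot n^{-1/2-(2p-1)/(2d)}+n^{-p/(d-1)}$, whereas neither deterministic nor nonsequential estimates can improve on $n^{-p/d}$.

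**Keywords** Nonparametric quantile estimation · Importance sampling · Minimax rate of convergence · Sequential design · Sard's theorem

## 1 Introduction

Let the outcome of a computer experiment be

$$Y=m(X),$$

where the $\mathbb R^d$-valued input $X$, $d\ge 2$, has a known distribution $\mu$, and each evaluation of $m$ is expensive. Write

$$G(y)=\mathbf P\{m(X)\le y\},\qquad q_\alpha=\inf\{y:G(y)\ge\alpha\}.$$

Usually several levels $\alpha$ are of interest. We want to estimate all $q_\alpha$ from the same $n$ evaluations of $m$, and we measure the error by

$$\operatorname{err}(\hat q)=\sup_{0<\alpha<1}|G(\hat q_\alpha)-\alpha|.$$

For continuous $G$ this is equivalent to estimating $G$ in the supremum norm, since

$$\begin{aligned}\hat q_\alpha=\inf\{y:\hat G(y)\ge\alpha\}&\quad\text{satisfies}\quad \operatorname{err}(\hat q)\le\|\hat G-G\|_\infty,\\ \hat G(y)=\sup\big(\{0\}\cup\{\alpha:\hat q_\alpha\le y\}\big)&\quad\text{satisfies}\quad\|\hat G-G\|_\infty\le\operatorname{err}(\hat q).\end{aligned}\tag{1}$$

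Two simple estimates serve all levels at once. The order statistics of an i.i.d. sample have an error of order $n^{-1/2}$ (Dvoretzky et al. 1956). Replacing a $(p,C)$-smooth $m$ by an interpolating surrogate gives $n^{-p/d}$ if $X$ is bounded and $Y$ has a bounded density (cf. Enss et al. 2016, and Sagiv 2020 for Wasserstein distances).

More is known for one fixed level. Cannamela et al. (2008) used a surrogate for stratification and importance sampling. Kohler et al. (2014) obtained the rate $n^{-1/2-p/(2d)}$ for $p\le d$, up to logarithmic factors. Kohler et al. (2018) obtained $\log^{1.5}(n)/n$ for $p>d/2$ by sampling only where a surrogate is close to the quantile, and Kohler and Tent (2020) developed this approach further. For Lipschitz functions satisfying a level set condition, Bernard et al. (2022) and Gu and Rey (2024) found the optimal deterministic rate $n^{-1/(d-1)}$ for one failure probability and one quantile, respectively. These methods concentrate the evaluations near a single level set, which is impossible if all levels are wanted. Giles et al. (2015) gave upper bounds for multilevel estimates of a whole distribution function with a smooth density. To our knowledge, the optimal rate for the present problem has not been determined.

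In this paper, we determine it for the class $\mathcal M(p,C,M)$ of all $(p,C)$-smooth $m$ such that $m(X)$ has a density $g\le M$. No smoothness of $g$ and no condition on the critical points of $m$ is imposed. Assume that

$$X\text{ has values in }\Omega=[0,1)^d\text{ and a density }f\text{ with }1/F\le f\le F\text{ on }\Omega,\tag{2}$$

and that $C\cdot M$ is sufficiently large. We show that the minimax rate is

$$r_n=\begin{cases}\sqrt{\log n}\cdot n^{-\frac12-\frac p{2d}},&p<d,\\[1mm] \sqrt{\log n}\cdot\Big(n^{-\frac12-\frac{2d-1}{2d}}+n^{-\frac d{d-1}-\frac1{2(d-1)^2}}\Big),&p=d,\\[1mm] \sqrt{\log n}\cdot n^{-\frac12-\frac{2p-1}{2d}}+n^{-\frac p{d-1}},&p>d.\end{cases}\tag{3}$$

The exponent is discontinuous at $p=d$. For $d=2$, it jumps from $1$ to $5/4$. For $p>d$ the rate is polynomially faster than the surrogate rate $n^{-p/d}$, and this gain requires randomization and sequential design together.

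The threshold $p=d$ is that of Sard's theorem (Whitney 1935; Sard 1942). Below it, $m$ can be nearly flat on a fixed fraction of the cube although $g$ is bounded. From $p=d$ on, we show that a bounded $g$ forces the gradient of $m$ to have small relative variation on all but $O(h^{1-d})$ of the grid cubes of side $h$. The estimate refines such exceptional cubes with high probability and the others with low probability.

The estimate combines the multilevel idea (Heinrich and Sindambiwe 1999) with inverse probability weights on a randomly explored tree (Knuth 1975; see also Rhee and Glynn 2015). The lower bounds use Bakhvalov's method of random bumps (cf. Novak 1988). The functions to which the bumps are added are related to the additive counterexample to Sard's theorem of Grinberg (1985). The main difficulty in their construction is to keep $g$ bounded.

We use the following notation. Lebesgue measure is $\lambda$, and $\|\cdot\|$ is the Euclidean norm. We write $p=k+s$ with $k\in\mathbb N_0$ and $0<s\le1$. A function on $\mathbb R^d$ is $(p,C)$-smooth if its partial derivatives of order $k$ are Hölder continuous with exponent $s$ and constant $C$. An *estimate* chooses at most $n$ design points one after another, each depending measurably on earlier function values and on auxiliary random numbers. It is *deterministic* if it uses no random numbers, and *nonsequential* if its design does not depend on function values. Only evaluations of $m$ are counted. The symbols $\lesssim,\gtrsim,\asymp$ hide positive constants which may depend on $p,d,C,M,\mu$ and on fixed auxiliary exponents, but not on $m$, $n$ or any scale parameter.

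Section 2 defines the estimate, Sect. 3 states the results, and Sect. 4 contains the proofs.

## 2 Definition of the estimate

The estimate is computed in stages $J=1,2,\dots$ In stage $J$ we set

$$\varepsilon=2^{-pJ},\qquad\Lambda=J/\varepsilon^2,\qquad h_j=2^{-j}.$$

Let $\mathcal T_0$ be a smallest family of half-open unit lattice cubes whose union $\Omega_J$ satisfies $\mu(\Omega_J)\ge1-\varepsilon$. If $X$ has values in $\Omega$, then $\mathcal T_0=\{\Omega\}$. Let $\mathcal T_j$ consist of the dyadic cubes $Q\subseteq\Omega_J$ of side $h_j$ with $\mu(Q)>0$, and put $\mathcal T=\mathcal T_0\cup\dots\cup\mathcal T_J$. The parent of $Q$ is denoted by $Q^-$.

Let $P_Q$ be the polynomial of degree at most $k$ in each variable which interpolates $m$ at the centres of the $(k+1)^d$ congruent subcubes of $Q$. To *visit* $Q$ means to compute $P_Q$. Set

$$\Delta_Q(y)=\mu\{x\in Q:P_Q(x)\le y\}-\mu\{x\in Q:P_{Q^-}(x)\le y\},$$

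where the second term is omitted for $Q\in\mathcal T_0$. We estimate $\sum_{Q\in\mathcal T}\Delta_Q$ by importance sampling of cubes. The importance of $Q\in\mathcal T_j$, $j\ge1$, is

$$w_Q=\sup_{y\in\mathbb R}\mu\{x\in Q:|P_{Q^-}(x)-y|\le h_j^p\}.$$

It does not refer to a particular level, and it is known once the parent has been visited. As in Kohler et al. (2018), we assume that probabilities defined by surrogates are computed exactly.

Put

$$\nu_1=p+d,\qquad\nu_2=2p+d-1,\qquad\nu_3=2d+\frac1{d-1},$$

and

$$\theta_j=\Big(1+\operatorname{dist}\Big(j,\Big\{J,\frac{\log_2\Lambda}{\nu_1},\frac{\log_2\Lambda}{\nu_2},\frac{\log_2\Lambda}{\nu_3}\Big\}\Big)\Big)^{-2},\qquad b_j=\frac{\theta_j}{\Lambda h_j^p}.$$

The weights $\theta_j$ only serve to avoid superfluous logarithms. Define

$$\pi_Q=1\quad(Q\in\mathcal T_0),\qquad\pi_Q=\min\{\pi_{Q^-},\,w_Q/b_j\}\quad(Q\in\mathcal T_j,\ 1\le j\le J).$$

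We visit all cubes of $\mathcal T_0$. Each child $Q\in\mathcal T$ of a visited cube is visited independently with probability $\pi_Q/\pi_{Q^-}$. Thus $Q$ is visited with probability $\pi_Q$, a number which is nonrandom for fixed $m$. Set

$$\tilde G_J(y)=(1-\mu(\Omega_J))\cdot I_{\{y\ge0\}}+\sum_{Q\text{ visited}}\frac{\Delta_Q(y)}{\pi_Q},\qquad\hat G_J(y)=\tilde G_J(\varepsilon\lfloor y/\varepsilon\rfloor).$$

The geometry of $m$ affects the cost of a stage, but not the following bound on its error.

**Lemma 1** *There is $c_1\ge1$, depending only on $p,d,C,M$, such that for every $\mu$, every $m\in\mathcal M(p,C,M)$, $J\ge1$ and $z\ge1$,*

$$\mathbf P\{\|\hat G_J-G\|_\infty>c_1z2^{-pJ}\}\le e^{-zJ}.$$

We run the stages until $n$ evaluations have been used. Let $\hat J$ be the last completed stage, with $\hat J=0$ and $\hat G_0=I_{[0,\infty)}$ if there is none. Our estimate is

$$\hat q_{n,\alpha}=\inf\{y:\hat G_{\hat J}(y)\ge\alpha\}\qquad(0<\alpha<1).$$

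It depends on $p$ and $\mu$, but not on $C$ or $M$.

## 3 Main results

Throughout, $d\ge2$ and $r_n$ is given by (3). We begin with the upper bound.

**Theorem 1** *Let $p,C,M>0$. Assume $\mathbf E\|X\|^d<\infty$ if $p<d$, and assume (2) if $p\ge d$. Then for every $\delta\in(0,1)$ there is $c>0$ such that for all $n\ge2$*

$$\sup_{m\in\mathcal M(p,C,M)}\mathbf P\{\operatorname{err}(\hat q_n)>c\cdot r_n\}\le\delta.$$

The next theorem shows that this rate is optimal.

**Theorem 2** *Let $p>0$ and assume (2). There is $c_0=c_0(p,d,F)$ such that for $C\cdot M\ge c_0$ the following holds with some $c>0$ and all sufficiently large $n$.*

*(a) Every estimate $\hat q$ based on $n$ evaluations satisfies*

$$\sup_{m\in\mathcal M(p,C,M)}\mathbf P\{\operatorname{err}(\hat q)\ge c\cdot r_n\}\ge\frac14.$$

*(b) If $p>d$ and $\hat q$ is deterministic or nonsequential, then the same holds with $n^{-p/d}$ in place of $r_n$.*

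If the gradient of $m$ is rarely small, the same estimate attains the first term of the last line of (3) for every $p>1$.

**Theorem 3** *Let $p>1$, let $X$ have values in $\Omega$ and a bounded density, and let $m\in\mathcal M(p,C,M)$ satisfy*

$$\int_\Omega\|\nabla m(x)\|^{1-d}\,dx<\infty.\tag{4}$$

*Then $\operatorname{err}(\hat q_n)\big/\big(\sqrt{\log n}\cdot n^{-\frac12-\frac{2p-1}{2d}}\big)$ is bounded in probability.*

The estimate also yields simultaneous confidence intervals for finite $n$.

**Corollary 1** *Let $\mu$ be arbitrary, $m\in\mathcal M(p,C,M)$, $\delta\in(0,1)$ and $\hat\varepsilon=c_1\log(3/\delta)\,2^{-p\hat J}$. With probability at least $1-\delta/2$, we have $\operatorname{err}(\hat q_n)\le\hat\varepsilon$ and*

$$\hat q_{n,\alpha-\hat\varepsilon}\le q_\alpha\le\hat q_{n,\alpha+\hat\varepsilon}\qquad\text{for all }\alpha\in(\hat\varepsilon,1-\hat\varepsilon).$$

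*Proof* Apply Lemma 1 with $z=\log(3/\delta)$ and sum over $J$. With the stated probability we get $\|\hat G_{\hat J}-G\|_\infty\le\hat\varepsilon$, which implies both assertions. □

*Remark 1* Suppose that $g$ is bounded away from zero on an open interval containing $[q_{\alpha_1},q_{\alpha_2}]$. Then the rates of Theorems 1 and 3 carry over to $\sup_{\alpha_1\le\alpha\le\alpha_2}|\hat q_{n,\alpha}-q_\alpha|$.

*Remark 2* Condition (4) holds if $m$ has no critical points in $[0,1]^d$, or if $m$ is twice continuously differentiable and these points are nondegenerate. In the setting of Theorem 3, all quantiles are estimated at the rate $\sqrt{\log n}/n$ as soon as $p\ge(d+1)/2$. Kohler et al. (2018), who allow unbounded $X$, obtain $\log^{1.5}(n)/n$ for one quantile and $p>d/2$. By Theorem 2, such a rate for all quantiles and the whole class requires $p\ge d$.

*Remark 3* As in Kohler et al. (2018), $(p,C)$-smoothness does not restrict the size of $m$ or of its derivatives, so the classes are not nested in $p$. Only the lower bounds built on Case III below use this freedom. In (3) this concerns the term $n^{-p/(d-1)}$, which dominates only for $d<p<(d-1)^2/2$. The other lower bounds in Theorem 2(a) use functions whose derivatives up to order $k$ are bounded uniformly in $n$. Hence the jump at $p=d$ also occurs for sufficiently large balls in the full Hölder norm.

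## 4 Proofs

*Proof of Lemma 1.* Interpolation reproduces Taylor polynomials of degree $k$, so $|m-P_Q|\lesssim h_j^p$ on $Q\in\mathcal T_j$. Choose $c_2>1$ such that, for $j\ge1$, both $P_Q$ and $P_{Q^-}$ are within $(c_2-1)h_j^p$ of $m$ on $Q$. Set

$$u_Q(y)=\mu\{x\in Q:|m(x)-y|\le c_2h_j^p\}\qquad(Q\in\mathcal T_j).$$

An interval of length $4c_2h_j^p$ is covered by boundedly many intervals of length $2h_j^p$. Hence, for $j\ge1$,

$$w_Q\le\sup_yu_Q(y)\lesssim w_Q.\tag{5}$$

Clearly,

$$\sum_{Q'\in\mathcal T_i,\,Q'\subseteq Q}u_{Q'}(y)\le u_Q(y)\qquad(i\ge j).\tag{6}$$

For $i\le j$ we have $\theta_i/\theta_j\le(1+j-i)^2$, so $b_i\lesssim b_j$. If $\pi_Q<1$, then $\pi_Q=w_{Q'}/b_i$ for some $Q'\in\mathcal T_i$ with $Q'\supseteq Q$ and $i\ge1$. Therefore, for a constant $c_3$,

$$u_Q(y)\le c_3b_j\pi_Q\qquad\text{if }Q\in\mathcal T_j\text{ and }\pi_Q<1.\tag{7}$$

Let $m_J$ equal $P_Q$ on each $Q\in\mathcal T_J$ and zero elsewhere, and let $G_J$ be the distribution function of $m_J(X)$. Since $g\le M$, we have $\|G_J-G\|_\infty\lesssim\varepsilon$. By telescoping, $\mathbf E\tilde G_J=G_J$.

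Fix $y$, suppress it in the notation, and set

$$R_Q=\sum_{Q'\in\mathcal T,\,Q'\subseteq Q}\Delta_{Q'},\qquad S_Q=\sum_{Q'\subseteq Q\text{ visited}}\frac{\Delta_{Q'}}{\pi_{Q'}}.$$

For $Q\notin\mathcal T_0$ we have $R_Q=\mu\{x\in Q:m_J(x)\le y\}-\mu\{x\in Q:P_{Q^-}(x)\le y\}$, and hence $|R_Q|\le u_Q$. Let $t$ satisfy

$$4c_3|t|\sum_{j=1}^Jb_j\le1,\tag{8}$$

and define

$$\varphi_Q=\log\mathbf E\{e^{tS_Q}\mid Q\text{ visited}\},\qquad e_Q=\pi_Q\varphi_Q-tR_Q.$$

Jensen's inequality gives $e_Q\ge0$. We show by backward induction on $j$ that

$$e_Q\le4c_3t^2\sum_{i=j+1}^Jb_i\sum_{Q'\in\mathcal T_i,\,Q'\subseteq Q}u_{Q'}\qquad(Q\in\mathcal T_j).\tag{9}$$

For $j=J$ both sides vanish. For $j<J$, independence gives

$$\varphi_Q=\frac{t\Delta_Q}{\pi_Q}+\sum_{Q'\text{ child of }Q}\log\Big(1+\frac{\pi_{Q'}}{\pi_Q}(e^{\varphi_{Q'}}-1)\Big).$$

The induction hypothesis, (6) and (8) imply $e_{Q'}\le|t|u_{Q'}$, so $\pi_{Q'}|\varphi_{Q'}|\le2|t|u_{Q'}$. If $\pi_{Q'}=1$, the logarithm equals $\varphi_{Q'}$. Otherwise (7) and (8) give $|\varphi_{Q'}|\le1/2$. The logarithm is then at most $(\pi_{Q'}/\pi_Q)(\varphi_{Q'}+\varphi_{Q'}^2)$, and $\pi_{Q'}\varphi_{Q'}^2\le4c_3t^2b_{j+1}u_{Q'}$. Consequently

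$$e_Q\le\sum_{Q'\text{ child of }Q}\big(e_{Q'}+4c_3t^2b_{j+1}u_{Q'}\big),$$

which proves (9).

Put $D(y)=\tilde G_J(y)-G_J(y)$. Summation of (9) over $\mathcal T_0$ yields

$$\log\mathbf Ee^{\pm tD(y)}\le V(y):=4c_3t^2\sum_{j=1}^Jb_j\,\mathbf P\{|m(X)-y|\le c_2h_j^p\}.$$

Since $\sum_jb_j\lesssim\varepsilon/J$, we may take $t=c_4J/\varepsilon$ with a small constant $c_4$. The $j$th probability is $\lesssim h_j^p$, and its sum over $y\in\varepsilon\mathbb Z$ is $\lesssim h_j^p/\varepsilon$. As $\sum_j\theta_j\lesssim1$, we get $V(y)\le c_5J$ and $\sum_{y\in\varepsilon\mathbb Z}V(y)\le c_5J/\varepsilon$. Markov's inequality for $\cosh(tD(y))-1$, together with $e^V-1\le Ve^V$, gives

$$\mathbf P\Big\{\sup_{y\in\varepsilon\mathbb Z}|D(y)|>c_6z\varepsilon\Big\}\le\frac{c_5J\,2^{pJ}e^{c_5J}}{\cosh(c_4c_6zJ)-1}\le e^{-zJ}$$

for a large constant $c_6$. Rounding $y$ to $\varepsilon\mathbb Z$ changes $G$ by at most $M\varepsilon$, and the assertion follows. □

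The expected number of evaluations in stage $J$ is $(k+1)^d\mathcal N_J$, where $\mathcal N_J=\sum_{Q\in\mathcal T}\pi_Q$. The next three lemmas serve to bound it. For $\mathcal F\subseteq\mathcal T\setminus\mathcal T_0$ and $a\in[0,1]$, put

$$\Sigma_j(a)=\sum_{Q\in\mathcal F\cap\mathcal T_j}(h_j^pw_Q)^a.$$

From $\pi_Q\le\min\{1,w_Q/b_j\}\le(w_Q/b_j)^a$ we obtain

$$\sum_{Q\in\mathcal F\cap\mathcal T_j}\pi_Q\le\theta_j^{-1}\Lambda^a\,\Sigma_j(a).\tag{10}$$

**Lemma 2** *Let $\nu\in\{\nu_1,\nu_2,\nu_3\}$ and $a_*\in(0,1)$. Suppose that $\Sigma_j(a)\lesssim h_j^{\nu(a-a_*)}$ holds for all $j$, both for some $a\in[0,a_*)$ and for some $a\in(a_*,1]$. Then $\sum_{Q\in\mathcal F}\pi_Q\lesssim\Lambda^{a_*}$.*

*Proof* Let $j_*=(\log_2\Lambda)/\nu$. Use (10) with the smaller $a$ for $j\le j_*$ and with the larger one for $j>j_*$. For some $\eta>0$, level $j$ contributes $\lesssim\Lambda^{a_*}(1+|j-j_*|)^22^{-\eta|j-j_*|}$, and we can sum over $j$. □

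For $p>1$ and $1\le i\le k$, let $D^im(x)$ be the array of partial derivatives of order $i$ and $A_i(x)=\|D^im(x)\|$. Call a cube $Q$ *regular* if it contains a point $x$ with

$$\|\nabla m(x')-\nabla m(x)\|<\|\nabla m(x)\|/2\qquad(x'\in Q).$$

On a regular cube, $A_1$ varies at most by a factor of $3$, and the derivative of $m$ in the direction of $\nabla m(x)$ is at least $A_1(x)/2$. If $f$ is bounded, integration along this direction and (5) give

$$h_j^pw_Q\lesssim h_j^{\nu_2}\big/\sup_QA_1\qquad\text{for regular }Q\in\mathcal T_j.\tag{11}$$

The next lemma says that $m$ behaves like a polynomial on cubes where its Taylor polynomial dominates the remainder. This principle goes back to Yomdin (1984).

**Lemma 3** *Let $p>1$ and let $m$ be $(p,C)$-smooth. There are $K_1,K_2\ge1$, depending only on $p,d,C$, with the following property. Call a dyadic cube $W$ of side $t$ tame if*

$$\max_{1\le i\le k}A_i(x_0)(K_1t)^i\ge(K_1t)^p\quad\text{for some }x_0\in W.\tag{12}$$

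*For tame $W$ and $x\in W$, let $\rho(x)$ be the largest $u\in[0,t]$ with $A_i(x)u^{i-1}\le A_1(x)$ for $2\le i\le k$. Then, for some $\ell\in\{1,\dots,k\}$ and all dyadic $Q\subseteq W$ of side $h$:*

*(i) $\lambda\{x\in W:\rho(x)<u\}\lesssim u\,t^{d-1}$ for $u>0$;*

*(ii) $A_1(x)\gtrsim t^{p-\ell}\rho(x)^{\ell-1}$ for $x\in W$;*

*(iii) $Q$ is regular if $\rho(x)\ge K_2h$ for some $x\in Q$;*

*(iv) $\lambda\{x\in Q:|m(x)-y|\le\beta\}\lesssim h^{d-1}\,t\,(\beta/t^p)^{1/\ell}$ for $y\in\mathbb R$ and $\beta>0$.*

*Proof* Choose a finite set $\mathcal V$ of unit vectors on which no nonzero homogeneous polynomial of degree at most $2k$ vanishes identically. Apply this to products of two homogeneous polynomials of degree at most $k$ and use compactness. This yields $c_*=c_*(k,d)\in(0,1]$ such that for any $x,x'$ and $1\le i,i'\le k$ some $v\in\mathcal V$ satisfies

$$|\partial_v^im(x)|\ge c_*A_i(x)\quad\text{and}\quad|\partial_v^{i'}m(x')|\ge c_*A_{i'}(x').\tag{13}$$

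Let $\ell$ attain the maximum in (12) and put $B=A_\ell(x_0)$. Then $A_i(x_0)\le B(K_1t)^{\ell-i}$ and $B\ge(K_1t)^{p-\ell}\ge t^{p-\ell}$. Taylor's formula at $x_0$ gives, for $x\in W$ and with constants independent of $K_1$,

$$\|D^\ell m(x)-D^\ell m(x_0)\|\lesssim K_1^{-s}B,\qquad A_i(x)\lesssim Bt^{\ell-i}\quad(\ell\le i\le k).\tag{14}$$

Fix $K_1$ so that the first bound is at most $c_*B/2$. Call $v\in\mathcal V$ admissible if $|\partial_v^\ell m(x_0)|\ge c_*B$. For such $v$,

$$c_*B/2\le|\partial_v^\ell m|\le2B\quad\text{on }W.\tag{15}$$

Let $\chi$ be the restriction of $m$ to a chord of $W$ in an admissible direction. Consider the endpoints of the chord and the zeros of $\chi',\dots,\chi^{(\ell-1)}$ on it. By Rolle's theorem there are at most $k^2+2$ such points. Let $\sigma(z)$ be the distance of $z$ from them. We claim that

$$|\chi^{(i)}(z)|\,\sigma(z)^{i-1}\lesssim|\chi'(z)|\qquad(2\le i\le k).\tag{16}$$

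Suppose that $1\le i<\ell$ and that $|\chi^{(i+1)}|$ varies by a bounded factor on every interval $[z-\sigma(z)/2,z+\sigma(z)/2]$. By (15) this holds for $i=\ell-1$. If $\sigma(z)>0$, neither $\chi^{(i)}$ nor $\chi^{(i+1)}$ vanishes on this interval. Moving from $z$ in the direction in which $|\chi^{(i)}|$ decreases shows that

$$|\chi^{(i)}(z)|\gtrsim\sigma(z)|\chi^{(i+1)}(z)|.$$

Thus $|(\log|\chi^{(i)}|)'|\lesssim1/\sigma$, and $|\chi^{(i)}|$ also varies by a bounded factor on these intervals. Backward induction proves (16) for $i\le\ell$. For $i>\ell$, use $|\chi^{(i)}|\lesssim t^{\ell-i}|\chi^{(\ell)}|$, which follows from (14) and (15), and $\sigma\lesssim t$.

If $\rho(x)<u\le t$, then $A_1(x)<A_i(x)u^{i-1}$ for some $i\ge2$. By (13) there is an admissible $v$ with $|\partial_v^im(x)|\ge c_*A_i(x)$. On the chord through $x$ in this direction, (16) gives $\sigma\lesssim u$ at $x$. Such points occupy a length $\lesssim u$ of each chord, so (i) follows from Fubini's theorem. For $u>t$ it is trivial.

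Assertion (ii) follows from $A_1\ge A_\ell\rho^{\ell-1}$ and (15). In particular $A_1\gtrsim\rho^{p-1}$. If $x,x'\in Q$ and $h\le\rho(x)$, Taylor's formula therefore gives

$$\|\nabla m(x')-\nabla m(x)\|\lesssim\sum_{i=2}^kA_i(x)h^{i-1}+h^{p-1}\lesssim(h/\rho(x))^{s}A_1(x),$$

which proves (iii).

Finally, if $|\chi^{(\ell)}|\ge B'$ on an interval, then the subset where $|\chi-y|\le\beta$ has measure at most $c(\ell)(\beta/B')^{1/\ell}$ (see Carbery et al. 1999, Sect. 2). Together with (15) and Fubini's theorem this gives (iv). □

For $p=d$ there can be cubes of arbitrarily small side which are not tame, as $m(x)=\|x\|^d$ shows. The following lemma limits their number.

**Lemma 4** *Assume (2). Let $m$ be continuously differentiable with $g\le M$, and let $K',\zeta>0$. Call a cube of side $t$ flat if $\|\nabla m\|\le K't^{d-1}$ on it. The number of flat dyadic cubes of side $t$ in $\Omega$ all of whose ancestors in $\Omega$ are flat is at most $c\,t^{-\zeta}$, where $c$ depends only on $d,F,M,K',\zeta$.*

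*Proof* For every interval $I$ we have

$$\lambda\{x\in\Omega:m(x)\in I\}\le FM\lambda(I).\tag{17}$$

Let $L\ge2$ be a power of two, and divide a cube in $\Omega$ into $L^d$ subcubes of side $u$. Call a subcube $Q$ *inner* if there are subcubes $Q'$ and $Q''$ with

$$\sup_{Q'}m\le\inf_Qm\quad\text{and}\quad\sup_Qm\le\inf_{Q''}m.$$

Consider the flat subcubes for which no $Q''$ exists. Their ranges under $m$ intersect pairwise and have length at most $\sqrt dK'u^d$. By (17), their number is bounded independently of $L$. The same holds for $Q'$. Hence at most $N_0$ flat subcubes are not inner, where $N_0\ge1$ does not depend on $L$.

Now let $\Omega=Q_0\supset\dots\supset Q_i$ be flat cubes of sides $1,\dots,L^{-i}$. Let $[y_1,y_2]$ be the closure of $m(Q_i)$. By (17), $y_1<y_2$. Put $\bar m=\min\{\max\{m,y_1\},y_2\}$.

Suppose that $Q_l$, of side $u$, is inner in $Q_{l-1}$. Then $\bar m=y_1$ on one subcube and $\bar m=y_2$ on another. Since $d\ge2$, these two are joined by a simple path of subcubes with common faces which avoids $Q_l$. The averages of $\bar m$ over two adjacent subcubes differ by at most $u^{1-d}$ times the integral of $\|\nabla\bar m\|$ over their union. Hence

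$$y_2-y_1\le2u^{1-d}\int_{Q_{l-1}\setminus Q_l}\|\nabla\bar m\|\,dx\le2K'L^{d-1}\lambda\{x\in Q_{l-1}\setminus Q_l:m(x)\in[y_1,y_2]\}.$$

The sets $Q_{l-1}\setminus Q_l$ are disjoint. By (17), at most $N_1=\lceil2K'L^{d-1}FM\rceil$ members of the chain are inner. So there are at most $(i+1)^{N_1}L^{dN_1}N_0^i$ chains. Choosing $L$ with $N_0\le L^{\zeta/2}$ proves the assertion for $t=L^{-i}$. The other sides cost at most a further factor $L^d$. □

*Proof of Theorem 1.* We show that

$$\mathcal N_J\lesssim\mathcal B_J:=\begin{cases}\Lambda^{d/\nu_1},&p<d,\\ \Lambda^{d/\nu_2}+\Lambda^{(d-1)/\nu_3},&p=d,\\ \Lambda^{d/\nu_2}+2^{J(d-1)},&p>d.\end{cases}\tag{18}$$

This suffices. Indeed, the expected cost of the first $J$ stages is then at most $c_7\mathcal B_J$. Let $J_n$ be the largest $J$ with $c_7\mathcal B_J\le\delta n/2$, or zero if there is none. By Markov's inequality, $\hat J\ge J_n$ with probability at least $1-\delta/2$. From $J_n\lesssim\log n$, $\mathcal B_{J_n+1}\gtrsim\delta n$ and $\Lambda=J2^{2pJ}$ we get $2^{-pJ_n}\le c(\delta)r_n$. The assertion follows from Corollary 1.

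In the rest of the proof we write $h=h_j$.

*The case $p<d$.* Markov's inequality gives $|\mathcal T_0|\lesssim1/\varepsilon\le\Lambda^{d/\nu_1}$. For $1/2<a<1$, Hölder's inequality gives

$$\sum_{z\in\mathbb Z^d}\mu(z+\Omega)^a\le\Big(\sum_z\mu(z+\Omega)(1+\|z\|)^d\Big)^a\Big(\sum_z(1+\|z\|)^{-\frac{da}{1-a}}\Big)^{1-a}<\infty.$$

Take $\mathcal F=\mathcal T\setminus\mathcal T_0$. From $w_Q\le\mu(Q)$ and concavity within each unit cube we obtain $\Sigma_j(a)\lesssim h^{pa}h^{-d(1-a)}=h^{\nu_1a-d}$. Since $1/2<d/\nu_1<1$, Lemma 2 proves (18).

*The case $p>d$.* Let $x\in\Omega$ and $0<u\le1$. Apply (17) to the range of $m$ on a cube of side $u$ in $\Omega$ which contains $x$. This gives $u^d\lesssim\max_iA_i(x)u^i+u^p$. Since $p>d$, there are $c_8,u_0>0$ with

$$\max_{1\le i\le k}A_i(x)u^i\ge c_8u^d\ge u^p\qquad(0<u\le u_0).$$

Thus all dyadic cubes in $\Omega$ of a fixed side $t\le u_0/K_1$ are tame. Taking $u=\rho(x)$ shows that $A_1(x)\ge c_8\rho(x)^{d-1}$. By Lemma 3(i), only $\lesssim h^{1-d}$ cubes of $\mathcal T_j$ are contained in $\{\rho<K_3h\}$, where $K_3$ is a large constant. Together with Lemma 3(iii), we conclude:

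$$\text{all but}\lesssim h^{1-d}\text{ dyadic cubes of side }h\text{ in }\Omega\text{ are regular and satisfy }\inf A_1>h^{d-1}.\tag{19}$$

For $h>t$ this is trivial. The exceptional cubes contribute $\lesssim2^{J(d-1)}$ to $\mathcal N_J$.

For the other cubes we use the quantitative Sard theorem (Yomdin 1983; Yomdin and Comte 2004, Chap. 1). It states that for a polynomial $P$ of degree at most $k$, the values taken by $P$ at those points of a ball of radius $u$ where $\|\nabla P\|\le\beta$ can be covered by $N(k,d)$ intervals of length $\beta u$.

Given $0<\beta\le1$, choose a dyadic side $u\le1$ with $\beta\le u^{p-1}<2^{p-1}\beta$. By (19), the set $E=\{x\in\Omega:A_1(x)\le\beta\}$ meets $\lesssim u^{1-d}$ cubes of side $u$. On each of them, a Taylor polynomial approximates $m$ within $O(u^p)$ and $\nabla m$ within $O(u^{p-1})$. Hence $m(E)$ is covered by $\lesssim u^{1-d}$ intervals of length $\lesssim u^p$, and (17) gives

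$$\lambda(E)\lesssim\beta^\vartheta,\qquad\vartheta=\frac{p-d+1}{p-1}.$$

Therefore $\int_\Omega A_1^{-a}\,dx\lesssim1$ for $0\le a<\vartheta$. By (10) and (11), the regular cubes of $\mathcal T_j$ contribute at most a constant times

$$\theta_j^{-1}2^{jd}\min\{1,(\Lambda2^{-j\nu_2})^a\}.\tag{20}$$

If $d=2$, take $a=1/2$, so that $a\nu_2>d$. If $d\ge3$, then $\vartheta>1/(d-1)$, and we take $a\in(1/(d-1),\vartheta)$ with $a\nu_2\ne d$. If $a\nu_2>d$, the sum of (20) is $\lesssim\Lambda^{d/\nu_2}$, as in Lemma 2. If $a\nu_2<d$, we use $\theta_j^{-1}\le(1+J-j)^2$ and find that the sum is

$$\lesssim2^{Jd}(\Lambda2^{-J\nu_2})^a=2^{Jd}(J2^{-J(d-1)})^a\lesssim2^{J(d-1)}.$$

This proves (18).

*The case $p=d$.* Here $k=d-1$. A cube which is not tame is flat with $K'=K_1^{d-1}$. Fix $j$. Partition $\Omega$ into the maximal tame dyadic subcubes of side at least $h$ and the remaining cubes of side $h$. Denote the members of this partition by $W$ and their sides by $t=t_W$. All proper ancestors of $W$ in $\Omega$ are flat, so Lemma 4 gives

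$$\sum_Wt_W^{\zeta}\lesssim1\qquad\text{for each fixed }\zeta>0.\tag{21}$$

Fix $a\in(0,1)$ with $(d-2)a\ne1$. Call $Q\in\mathcal T_j$ good if it lies in a tame $W$ and contains a point with $\rho\ge K_2h$.

By Lemma 3(i), each $W$ contains $\lesssim(t/h)^{d-1}$ cubes which are not good. By (5), Lemma 3(iv) and $\ell\le d-1$, they satisfy

$$h^dw_Q\lesssim h^{2d-1}\,t\,(h/t)^{d/(d-1)}=h^{\nu_3}t^{-1/(d-1)}.$$

If $W$ is not tame, then $t=h$ and this follows from $w_Q\le Fh^d$. The contribution of these cubes in $W$ to $\Sigma_j(a)$ is therefore

$$\lesssim h^{\nu_3a-(d-1)}\,t^{d-1-a/(d-1)}.\tag{22}$$

For good cubes, (11) and Lemma 3(ii), (iii) give

$$h^dw_Q\lesssim h^{\nu_2}\,t^{-1}\max\{\rho(x),h\}^{-(d-2)}\qquad(x\in Q).$$

By Lemma 3(i),

$$\int_W\max\{\rho,h\}^{-(d-2)a}\,dx\lesssim t^{d-(d-2)a}+t^{d-1}h^{1-(d-2)a}.$$

Hence the good cubes in $W$ contribute

$$\lesssim h^{\nu_2a-d}\,t^{d-(d-1)a}+h^{(2d+1)a-(d-1)}\,t^{d-1-a}.\tag{23}$$

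All exponents of $t$ in (22) and (23) are positive, and $2d+1\ge\nu_3$. By (21), we obtain for $\mathcal F=\mathcal T\setminus\mathcal T_0$

$$\Sigma_j(a)\lesssim h^{\nu_2a-d}+h^{\nu_3a-(d-1)}.$$

The numbers $d/\nu_2$ and $(d-1)/\nu_3$ lie in $(0,1)$. They are distinct: for $d=2$ they equal $2/5$ and $1/5$, and for $d\ge3$ the number $d\nu_3$ is not an integer. Let $a_*$ be the larger one. For $a$ close to $a_*$ the corresponding term dominates, and Lemma 2 proves (18). □

We turn to the lower bounds. By (1) it suffices to consider estimates of $G$. From now until the end of the proof of Theorem 2, constants depend only on $p,d,F$. Let $U$ be uniform on $\Omega$.

We use the following scheme. Suppose that $m_0$ is $(p,O(1))$-smooth and that $m_0(U)$ has a density $\lesssim1$. Let $\mathcal Q$ be a family of disjoint open cubes in $\Omega$, with side $h$ and centres $x_Q$, on which $\partial_1m_0\asymp\beta$ for some $\beta\gtrsim h^{p-1}$. Fix a smooth function $\psi:\mathbb R^d\to[0,1]$ which is supported in $(-1/2,1/2)^d$ and equals one on $[-1/4,1/4]^d$. For a small constant $\eta>0$ set

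$$\psi_Q(x)=\eta h^p\psi\Big(\frac{x-x_Q}h\Big),\qquad m_\omega=m_0+\sum_{Q\in\mathcal Q}\omega_Q\psi_Q\quad(\omega\in\{0,1\}^{\mathcal Q}).$$

The derivatives of orders $k$ and $k+1$ of the sum are $O(h^s)$ and $O(h^{s-1})$, so $m_\omega$ is $(p,O(1))$-smooth. On each chord of $Q$ parallel to the first axis, $m_0$ and $m_\omega$ are increasing, have the same range and have comparable derivatives. Hence $m_\omega(U)$ also has a density $\lesssim1$.

Multiplication of $m$ by a known positive constant does not change the estimation problem. If $C\cdot M\ge c_0$, a common multiple of the $m_\omega$ lies in $\mathcal M(p,C,M)$. So it suffices to prove lower bounds for the family $(m_\omega)$. The distribution function of $m_\omega(X)$ is

$$G_\omega=G_0-\sum_Q\omega_Q\gamma_Q,\qquad\gamma_Q(y)=\mu\{x\in Q:m_0(x)\le y<m_0(x)+\psi_Q(x)\}.$$

**Lemma 5** *Let $|\mathcal Q|\ge4n$ and $\gamma>0$, and let $\hat G$ be any estimate based on $n$ evaluations.*

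*(a) If $\|\gamma_Q\|_\infty\ge\gamma$ for all $Q$, then for some $\omega$ we have $\|\hat G-G_\omega\|_\infty\ge\gamma/2$ with probability at least $1/2$.*

*(b) Let $\mathcal Q$ consist of $L$ groups of $N$ cubes. Let $y_1,\dots,y_L\in\mathbb R$, $R>0$, $H\ge22$ and $N\ge\log H$. Assume that every $Q$ in group $l$ satisfies $\gamma_Q(y_l)\ge\gamma$, and $\gamma_Q(y)=0$ for $|y-y_l|>R$. Assume also that every closed interval of length $2R$ contains $y_l$ for at most $L/H$ indices $l$. Then for some $\omega$ we have $\|\hat G-G_\omega\|_\infty\gtrsim\gamma\sqrt{N\log H}$ with probability at least $1/4$.*

*Proof* Draw $\omega$ uniformly, and reveal $\omega_Q$ whenever a design point falls into $Q$. Condition on the auxiliary random numbers and on the at most $n$ revealed bits. Then $\hat G$ is fixed, and the other bits are independent and uniform. It suffices to prove the probability bounds conditionally.

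(a) Flipping one unrevealed bit changes $G_\omega$ by at least $\gamma$ in the supremum norm. For one of its two values the error is at least $\gamma/2$.

(b) At least $L/2$ groups have at least $N/2$ unrevealed bits. Select one of them, discard all groups whose level is within $R$ of its level, and repeat. This yields at least $H/2$ groups whose levels are more than $R$ apart. Condition also on all bits outside these groups. Then

$$G_\omega=\bar G+D,\qquad D=\frac12\sum_Q(1-2\omega_Q)\gamma_Q,$$

where $\bar G$ is fixed and the sum runs over the remaining bits. The variables $D(y_l)$ of the selected groups are independent.

Let $i=\lfloor\log_{11}(H/2)\rfloor$, so that $1\le i\le N/2$. Split the remaining cubes of a selected group $l$ into $i$ blocks, each of size at least $N/(4i)$. A weighted sum $S$ of independent signs satisfies $\mathbf ES^4\le3(\mathbf ES^2)^2$. By the Paley–Zygmund inequality and symmetry,

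$$\mathbf P\{S\ge\tfrac12(\mathbf ES^2)^{1/2}\}\ge\tfrac3{32}>\tfrac1{11}.$$

Applying this to every block gives $\mathbf P\{D(y_l)\ge\gamma\sqrt{Ni}/8\}\ge11^{-i}\ge2/H$. Hence $\|D\|_\infty\ge\gamma\sqrt{Ni}/8$ with probability at least $1-1/e$. Finally, $D$ and $-D$ have the same distribution, and one of $\|\hat G-\bar G\pm D\|_\infty$ is at least $\|D\|_\infty$. □

The next lemma provides a smooth staircase whose steps fill a fixed fraction of $[0,1]$ and whose distribution can be controlled at all scales.

**Lemma 6** *Let $K\in\mathbb N$, $r=2^{-K}$ and $\kappa_l=(1+\min\{l,K-l\})^{-2}$. Let $t_0,\dots,t_K=:\tau$ be positive numbers with*

$$1\lesssim t_{l+1}/t_l\le2^{-d},\qquad t_l\lesssim(\kappa_l2^{-l})^{\max\{p,1\}}.\tag{24}$$

*Let $\xi$ be uniform on $\mathcal K=\{\sum_{l=0}^{K-1}a_lt_l:a_l\in\{0,1\}\}$. There is a $(p,O(1))$-smooth function $\phi:\mathbb R\to\mathbb R$ with the following properties.*

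*(i) There are disjoint intervals $I_\kappa\subseteq[0,1]$, $\kappa\in\mathcal K$, of length $\asymp r$, on which $|\phi-\kappa|\le\tau$ and $\phi'\asymp\tau/r$.*

*(ii) The density of $\phi(U_1)$ is at most twice that of $\xi+\tau Z+Z'$, where $\xi,Z,Z'$ are independent and $Z$ is standard Cauchy.*

*Proof* The points of $\mathcal K$ lie in $[0,2t_0]$ and are at least $t_{K-1}\ge4\tau$ apart. Add to $\xi$ an independent centred Cauchy variable whose scale is $t_l$ with probability proportional to $\kappa_l$, $0\le l\le K$. Note that $\sum_l\kappa_l\asymp1$. All scales are at least $\tau$, so the sum can be written as $\xi+\tau Z+Z'$. Let $v$ be its density.

The interval $[-t_0,3t_0]$ has $v$-mass $c'\in[1/2,1]$. On $[0,1]$, let $\phi$ be the quantile function of $v$ conditioned on this interval. Then (ii) holds and $\phi'=c'/v(\phi)$.

Put $\sigma(y)=\tau+\operatorname{dist}(y,\mathcal K)$. For $y\in[-t_0,3t_0]$ choose $l$ with $t_l\asymp\sigma(y)$. A fraction at least $2^{-l}$ of $\mathcal K$ lies within $2t_l$ of the point of $\mathcal K$ nearest to $y$. Therefore

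$$v(y)\gtrsim\kappa_l2^{-l}/\sigma(y).\tag{25}$$

In particular $v\gtrsim r/\tau$ within distance $\tau$ of $\mathcal K$. The separation of $\mathcal K$ shows that the density of $\xi+\tau Z$, and hence $v$, is $\lesssim r/\tau$ everywhere. So (i) holds with $I_\kappa=\phi^{-1}([\kappa-\tau,\kappa+\tau])$.

It remains to prove smoothness. If $p\le1$, then (24) and (25) give $\phi'\lesssim1$. Let $p>1$. Then they give $\sigma v\gtrsim\sigma^{1/p}$. Each Cauchy density in the mixture satisfies $|v^{(i)}|\lesssim v\sigma^{-i}$, and so does $v$. By induction, $\phi^{(j)}$ is a linear combination of terms

$$v^{-j}\prod_\iota\frac{v^{(i_\iota)}}v\quad\text{with}\quad\sum_\iota i_\iota=j-1,$$

evaluated at $\phi$. With $\varrho=\sigma(\phi)^{1/p}$ we obtain

$$|\phi^{(j)}|\lesssim\varrho^{p-j}\qquad(1\le j\le k+1).$$

The case $j=1$ shows that $\varrho$ has Lipschitz constant $O(1)$. If $|x-x'|$ is at most a small multiple of $\varrho(x)$, the bound for $j=k+1$ gives $|\phi^{(k)}(x)-\phi^{(k)}(x')|\lesssim|x-x'|^s$. Otherwise $\varrho(x)+\varrho(x')\lesssim|x-x'|$, and the bound for $j=k$ gives the same.

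In all cases we extend $\phi$ to $\mathbb R$ by its Taylor polynomials of degree $k$ at $0$ and $1$. □

*Proof of Theorem 2.* *Step 1: a linear function.* Let $p\ge1$ and $m_0(x)=x_1$. Let $\mathcal Q$ be the grid of cubes of side $h=1/\lceil(4n)^{1/d}\rceil$. Group the cubes according to the first coordinate $y_l$ of their centres. Then $N=h^{1-d}$ and $\gamma_Q(y_l)\gtrsim h^{p+d-1}$. Lemma 5(b) applies with $R=h$ and $H=1/(3h)$ and gives the lower bound

$$h^{p+(d-1)/2}\sqrt{\log(1/h)}\asymp\sqrt{\log n}\cdot n^{-\frac12-\frac{2p-1}{2d}}.$$

This is the first term of $r_n$ for $p\ge d$. For $p=d=2$ it dominates the second term. Since a sum of two terms is at most twice the larger one, it remains to treat the other terms separately.

*Step 2: three further functions.* With the notation of Lemma 6 and $z\in[1/4,3/4]$, let

$$m_0(x)=\sum_{i=1}^{d'}2^{-i}\phi(x_i)+\iota\,\tau\sin(x_1/h)+A(x_d-z)^b,\qquad h=\eta_0\tau^{1/p}.$$

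Here $\eta_0>0$ is a small constant, and the other parameters are as follows.

| Case | $d'$ | $t_l$ | $\iota$ | $A$ | $b$ |
|---|---|---|---|---|---|
| I: $p<d$ | $d$ | $2^{-dl}$ | $1$ | $0$ | $1$ |
| II: $p=d\ge3$ | $d-1$ | $2^{-p'l+\min\{l,K-l\}/(2d-4)}$ with $p'=d+\frac1{d-2}$ | $1$ | $1$ | $d-1$ |
| III: $p>d$ | $d-1$ | $r^p\,2^{p'(K-l)}$ with $p'=\frac{p+d}2$ | $0$ | $r^{-(d-1)(p-d)}$ | $d$ |

In each case (24) holds and $h\le\eta_0r$. In Cases II and III we have $b\le k$, so the last term of $m_0$ has constant derivatives of order $k$. Hence $m_0$ is $(p,O(1))$-smooth.

*Step 3: the density of $m_0(U)$.* Take independent copies of the variables in Lemma 6(ii), and put

$$T=\sum_{i=1}^{d'}2^{-i}\xi_i,\qquad S=\sum_{i=1}^{d'}2^{-i}(\xi_i+\tau Z_i+Z_i').$$

The variable $T$ is a sum of independent fair bits with weights $2^{-i}t_l$. Ordered first by $l$ and then by $i$, each weight is at most half the preceding one. So the partial sum belonging to $t_0,\dots,t_{l-1}$ takes $2^{d'l}$ values at least $t_l$ apart, and the remainder lies in $[0,t_l]$. For intervals $I$ we get

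$$\mathbf P\{T\in I\}\le3\cdot2^{-d'l}\qquad\text{if }\lambda(I)\le t_l.\tag{26}$$

The same bound holds for $S$. Because of the summand $\tau Z_1/2$, the density of $S$ is $\lesssim2^{-d'K}/\tau$.

Next, the density of $\sum_i2^{-i}\phi(U_i)+\iota\tau\sin(U_1/h)$ is at most a constant times that of $S$. For $\iota=0$ this is Lemma 6(ii). For $\iota=1$ we have $d'\ge2$. The sum of the terms of $S$ with $i\ge2$ has a density which is a mixture of Cauchy densities of scale $\tau/4$. A shift by at most $\tau$ changes it by a bounded factor. Conditioning on $U_1$ therefore allows us to remove the sine at the cost of such a factor.

In Case I, the density of $m_0(U)$ is thus $\lesssim2^{-dK}/\tau=1$.

In Cases II and III, $A(U_d-z)^b$ is independent of the other terms, and its density at $u$ is $\lesssim A^{-1/b}|u|^{1/b-1}$. We split according to the size of $|y-S|$, using (26) above $\tau$ and the density bound below $\tau$. The density of $m_0(U)$ at $y$ is then

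$$\lesssim A^{-1/b}\,\mathbf E|y-S|^{1/b-1}\lesssim\sum_{l=0}^KA^{-1/b}\,2^{-(d-1)l}\,t_l^{1/b-1}.$$

The $l$th term equals $2^{-\min\{l,K-l\}/(2d-2)}$ in Case II and $2^{-(K-l)(d-1)(p'/d-1)}$ in Case III. Both sums are bounded uniformly in $K$.

*Step 4: the cubes.* There are $L=r^{-d'}$ boxes $I_{\kappa^{(1)}}\times\dots\times I_{\kappa^{(d')}}$, one for each value $T_*=\sum_i2^{-i}\kappa^{(i)}$ of $T$. If $\eta_0$ is small, we can choose for each box $\asymp(r/h)^{d'}$ disjoint open cubes of side $h$ such that

- their first $d'$ coordinates lie in the box;
- their first coordinate ranges over an interval $(2\pi ih,(2\pi i+1)h)$ with $i\in\mathbb Z$;
- in Cases II and III their centres satisfy $x_d=z$.

On these cubes $\cos(x_1/h)>1/2$, and in Case III we have $h\asymp r$. By Lemma 6(i), $\partial_1m_0\asymp\tau/h\asymp h^{p-1}$ in all cases, so our scheme applies.

Let $Q^*$ be the cube of side $h/2$ concentric with $Q$. In Cases II and III we intersect it with $\{|x_d-z|\le(\tau/A)^{1/b}\}$. Here $(\tau/A)^{1/b}$ is of order $h^{d/(d-1)}$ in Case II and $h^{p-d+1}$ in Case III, and hence is $o(h)$.

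On $Q^*$ we have $|m_0-T_*|\le3\tau$ and $\psi_Q=\eta h^p\asymp\tau$. Cover $[T_*-3\tau,T_*+3\tau]$ by boundedly many intervals $(y-\eta h^p,y]$ with $|y-T_*|\le4\tau$. For each cube of the box, one of these $y$ satisfies $\gamma_Q(y)\gtrsim\lambda(Q^*)$. A fixed fraction of the cubes of the box share the same $y$. From them we form a group with level $y$, of the same size $N\asymp(r/h)^{d'}$ for all boxes.

We choose $K$ minimal with $LN\ge4n$, so that $h\asymp n^{-1/d'}$. The support condition in Lemma 5(b) holds with $R=7\tau+Ah^b$.

In Case I we have $\gamma\asymp h^d$ and $N\asymp h^{p-d}$. By (26) with $l=K$ we may take $H\asymp h^{-p}$. Lemma 5(b) gives the lower bound

$$h^{(p+d)/2}\sqrt{\log(1/h)}\asymp\sqrt{\log n}\cdot n^{-\frac12-\frac p{2d}}.$$

In Case II we have $\gamma\asymp h^{d+1/(d-1)}$, $N\asymp h^{-1/(d-1)}$ and $R\lesssim h^{d-1}$. Apply (26) with $l$ such that $2^{-p'l}\asymp h^{d-1}$. Since $t_l\ge2^{-p'l}$ and $p'=(d-1)^2/(d-2)$, we may take $H\asymp h^{2-d}$. Lemma 5(b) gives

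$$h^{d+\frac1{2(d-1)}}\sqrt{\log(1/h)}\asymp\sqrt{\log n}\cdot n^{-\frac d{d-1}-\frac1{2(d-1)^2}}.$$

In Case III we have $\gamma\asymp h^p$, and Lemma 5(a) gives $n^{-p/(d-1)}$. This proves (a).

*Step 5: proof of (b).* Run a deterministic estimate on the function $m_0$ of Step 1. In some group at least $N/2$ cubes contain no design point. Adding the bumps on these cubes leaves the estimate unchanged, but it changes $G(y_l)$ by $\gtrsim Nh^{p+d-1}=h^p\asymp n^{-p/d}$.

For a nonsequential estimate, use Case III with all $z\in h\mathbb Z\cap[1/4,3/4]$. The cubes belonging to different $z$ are disjoint, and their total number is $\asymp h^{-d}$. Now choose $K$ minimal such that this number is at least $2n$. Then some cube $Q$ contains no design point with probability at least $1/2$. On this event the estimate is the same for the corresponding $m_0$ and for $m_0+\psi_Q$. Their distribution functions differ by $\gtrsim h^p\asymp n^{-p/d}$. So for one of the two functions the error is $\gtrsim n^{-p/d}$ with probability at least $1/4$. □

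*Proof of Theorem 3.* Here constants may depend on $m$. On $\Omega$, the gradient of $m$ is Hölder continuous with exponent $s'=\min\{p-1,1\}$. Hence $A_1\lesssim h_j^{s'}$ throughout every $Q\in\mathcal T_j$ which is not regular.

If $p\le2$, then $w_Q\lesssim h_j^d$ shows that (11) also holds for these cubes. If $p>2$, then (4) and Markov's inequality show that their number is $\lesssim h_j^{-d}h_j^{d-1}$. Together they then contribute $\lesssim2^J\le\Lambda^{d/\nu_2}$ to $\mathcal N_J$.

Let $\mathcal F$ consist of all cubes of $\mathcal T\setminus\mathcal T_0$ if $p\le2$, and of the regular ones if $p>2$. Condition (4) implies $\int_\Omega A_1^{-1}dx<\infty$, so (11) gives $\Sigma_j(a)\lesssim h_j^{\nu_2a-d}$ for $a=0$ and $a=1$. Lemma 2 yields $\mathcal N_J\lesssim\Lambda^{d/\nu_2}$. We conclude as at the beginning of the proof of Theorem 1. □

## 5 Conclusion

We have determined how accurately all quantiles of a $(p,C)$-smooth simulation model with output density at most $M$ can be estimated from $n$ evaluations. The result covers every $p>0$ and $d\ge2$, provided the input satisfies (2) and $C\cdot M$ is sufficiently large. Importance sampling remains useful when no level is singled out, if it is applied to local refinements of the surrogate. The rate jumps at $p=d$ because from there on a bounded output density strongly restricts the set where the model is nearly flat.

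The estimate requires knowledge of $p$, and we have counted only evaluations of $m$. Adaptation to $p$, the cost of computing the surrogate probabilities, the numerical performance, and the optimal rate for unbounded inputs when $p\ge d$ are not treated here.
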